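\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
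\allowdisplaybreaks

\begin{document}
\title{A Computational Threshold for Testing Dependency of Weighted Random Graphs via Planted Bicliques}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complexity of deciding whether two weighted random graphs on $n$ vertices are independent, or have dependent edges after a hidden relabeling of the vertices. Let $\chi^2$ be the $\chi^2$-divergence between the joint law of two matched weights and the product of its marginals. For light-tailed weights, exhaustive search succeeds once $\chi^2$ is a large multiple of $\log n/n$. We prove, by an average-case reduction from the partite form of bipartite planted clique, that efficient tests can require far more. For weights made of $m$ Gaussian or finite-valued layers, weak detection is hard whenever $\chi^2=o(\min\{1,\sqrt m/n\})$. In the other direction, for arbitrary weight distributions, we give a polynomial-time test that achieves strong detection whenever a truncated version of $\chi^2$ is bounded away from zero. For $m=\Omega(n^2)$ the two bounds meet, with no logarithmic loss: the problem is hard if $\chi^2=o(1)$ and easy if $\chi^2=\Omega(1)$. A statistical-computational gap follows for every $m=\omega(\log^2n)$. The reduction uses a two-round Feistel network to turn a hidden biclique into a hidden permutation of all the vertices.
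\end{abstract}

\section{Introduction}

Two weighted graphs on $n$ vertices are given. Either they were drawn independently, or each edge of the first is statistically dependent on one edge of the second, through an unknown matching of the vertices. Searching over all $n!$ matchings tells the two cases apart even when the dependence is very weak. How strong must it be for a polynomial-time test to do the same?

Wu, Xu and Yu \cite{WXY} determined the statistical limit of this problem for Gaussian and dense Erd\H{o}s-R\'enyi graphs, and Oren-Loberman, Paslev and Huleihel \cite{OPH} treated general weight distributions. Under regularity conditions, the limit is at a divergence of order $\log n/n$ per edge. The efficient test in \cite{OPH} needs a Pearson correlation of constant order, and achieves only weak detection. The authors of \cite{OPH} conjectured that the gap is inherent, supported this by a low-degree calculation, and asked for efficient tests with vanishing error.

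We address both questions. Our main result derives the gap from a standard planted clique assumption, for weights that consist of several layers, as in multiplex or temporal networks. The lower bound applies to every polynomial-time test. Our second result is an efficient test with vanishing error for general weights. Its performance is governed by the $\chi^2$-divergence, which can be of constant order while the Pearson correlation is polynomially small. With sufficiently many layers the two results match, so they locate the computational threshold, at a factor of order $n/\log n$ above the statistical one. We do not obtain a gap for a single Gaussian or Bernoulli layer, and that case remains open.

The main obstacle to a reduction is that the hidden structures are of different kinds. The vertices of a planted clique are few, and are chosen essentially independently. A hidden permutation must use every vertex of each graph exactly once, and the reduction has to enforce this without knowing the clique. We view the clique as the table of two secret functions, and use them as the round functions of a Feistel network. The result is a permutation whatever the functions are. Moreover, its permutation matrix is a rearrangement of the tensor product of the two tables. The square-root threshold of planted clique then corresponds exactly to $\chi^2\asymp1$.

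\paragraph{Related work.} The statistical limits for sparse Erd\H{o}s-R\'enyi graphs were sharpened in \cite{DD,Feng}. Efficient tests based on subgraph counts were developed in \cite{BCLSS,MWXY,HY}. Ding and Li \cite{DL1,DL2} gave polynomial-time matching algorithms at any constant correlation, for Gaussian weights and for Erd\H{o}s-R\'enyi graphs of polynomial average degree. Our test builds on these works. It combines signed counts and color coding, as in \cite{MWXY}, with a bounded number of exhaustively enumerated vertices, as in \cite{DL1}. That counts of bounded treewidth can be used in dense graphs is noted in \cite{DDL}. The new feature of our test is that it handles a general kernel, which need not be close to one of low rank.

The existing evidence for hardness rests on low-degree polynomials \cite{DDL,Li,OPH}. The general conjecture that converts such bounds into running-time bounds has been refuted, in both its quasi-polynomial and its polynomial-time forms \cite{BHJK,Mao}, which adds to the interest of a reduction. Reductions from planted clique to statistical problems go back to \cite{BR,MW}. The assumption we use is due to Brennan and Bresler \cite{BB}. Our cloning step is a variant of the one in \cite{BBH}, and products of observations are used to change the order of a planted tensor in \cite{BH}. Feistel networks are a classical tool in cryptography \cite{LR}; we use only their algebraic structure. We know of no earlier published reduction from a planted clique assumption to the present problem.

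\paragraph{Notation.} We write $[n]=\{1,\ldots,n\}$, $\mathbb{S}_n$ for the symmetric group, and $\Z_q$ for the integers modulo $q$. The Kronecker product is $\otimes$, and $\|\cdot\|_{\s F}$ and $\|\cdot\|_{\s{op}}$ are the Frobenius and operator norms. A \emph{standard Gaussian matrix} has i.i.d.\ $\calN(0,1)$ entries. Asymptotic notation refers to $n\to\infty$.

\section{Problem Formulation}\label{sec:model}

\paragraph{Probabilistic model.} Let $\calP$ be the law of a pair of weights $(A,B)$, and let $\calQ$ be the product of its marginals. Both may depend on $n$. We assume $\calP\ll\calQ$, and set
\[
\calL\triangleq\frac{\mathrm d\calP}{\mathrm d\calQ},\qquad \chi^2\triangleq\E_\calQ(\calL-1)^2 .
\]
We observe weighted complete graphs $\s A$ and $\s B$ on $[n]$ and, as in \cite{OPH}, test
\begin{equation}\label{eq:test}
\begin{aligned}
&\calH_0:\ (\s A_{ij},\s B_{ij})_{i<j}\ \text{are i.i.d.\ with law }\calQ,\\
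&\calH_1:\ (\s A_{ij},\s B_{\pi(i)\pi(j)})_{i<j}\ \text{are i.i.d.\ with law }\calP,\ \text{given }\pi\sim\s{Unif}(\mathbb S_n).
\end{aligned}
\end{equation}
The reduction concerns the following class.

\begin{definition}[Layered weights]\label{def:layer}
The weights have \emph{$m$ layers} if $\calP=\calP_0^{\otimes m}$, where $1\le m\le n^{O(1)}$ and $\calP_0$ is of one of two types:
\begin{enumerate}
\item[(G)] the law of two standard normal variables that are jointly Gaussian with correlation $\rho\in(0,1)$;
\item[(F)] any non-product law on $\Sigma\times\Sigma$ with both marginals equal to $\nu$, where the finite set $\Sigma$ and the fully supported law $\nu$ do not depend on $n$.
\end{enumerate}
Both $m$ and $\calP_0$ may depend on $n$. We write $\calL_0$ and $\chi_0^2$ for the likelihood ratio and the divergence of one layer, so that $\chi^2=(1+\chi_0^2)^m-1\ge m\chi_0^2$.
\end{definition}

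Thus we see $m$ pairs of graphs that share one hidden permutation. A weight of type (F) takes finitely many values and can be encoded as one real number, so this type is a special case of the real-valued model of \cite{OPH}.

\paragraph{Learning problem.} The risk of a test $\phi$ is $\s R_n(\phi)\triangleq\pr_{\calH_0}[\phi=1]+\pr_{\calH_1}[\phi=0]$. \emph{Strong detection} means $\s R_n(\phi)\to0$, and \emph{weak detection} means $\limsup\s R_n(\phi)<1$. Algorithms are randomized and know the parameters of the problems involved. As is usual in average-case reductions \cite{BB}, they may perform real arithmetic and sample Gaussian variables; see \cite{MW} for discretization.

\paragraph{Hardness assumption.} In the problem $\s{BPC}(M,K;k,s)$ we observe a matrix $G\in\{\pm1\}^{M\times ks}$. Its rows are split into $K$ known groups of equal size, and its columns into $k$ known groups of size $s$. Under the null, the entries are independent and uniform. Under the alternative, one row and one column are also chosen uniformly from each row group and each column group, respectively, and the resulting $K\times k$ submatrix is overwritten by $+1$. We call these rows and columns \emph{planted}. This is the problem $k$-\textsc{bpc} of \cite{BB}, where the following is conjectured.

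\begin{conjecture}[Partite bipartite planted clique \cite{BB}]\label{conj}
Consider a sequence of parameters in which $M$ and $ks$ tend to infinity and are polynomially related, $K=o(\sqrt M)$, and $k=o(\sqrt{ks})$. Then no polynomial-time test achieves weak detection for $\s{BPC}(M,K;k,s)$.
\end{conjecture}

\section{Main Results}

We state the hardness result first, then the efficient test, and then the threshold that follows from the two. The proofs are in Section~\ref{sec:proofs}.

\paragraph{Computational lower bounds.}

\begin{theorem}[Hardness of weak detection]\label{thm:hard}
Assume Conjecture~\ref{conj}. If the weights have $m$ layers and
\begin{equation}\label{eq:hard}
\chi^2=o\left(\min\left\{1,\frac{\sqrt m}{n}\right\}\right),
\end{equation}
then no polynomial-time test achieves weak detection in \eqref{eq:test}.
\end{theorem}

\begin{rmk}
If Conjecture~\ref{conj} is assumed only for bicliques whose sides are below the square-root threshold by a polynomial factor, the same proof gives hardness for $\chi^2\le n^{-\epsilon}\min\{1,\sqrt m/n\}$, for every fixed $\epsilon>0$.
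\end{rmk}

\begin{corollary}[Hardness of matching]\label{cor:match}
In the setting of Theorem~\ref{thm:hard}, suppose also that $n^2\chi^2\to\infty$, and fix $\gamma>0$. No polynomial-time algorithm outputs, with probability bounded away from zero under $\calH_1$, a permutation that agrees with $\pi$ on at least $\gamma n$ vertices.
\end{corollary}

\paragraph{Upper bounds.} Here the weights are arbitrary. The test accesses them only through a score function.

\begin{definition}[Admissible score]\label{def:score}
Fix constants $\mu\in(0,1]$, $\delta\in(0,1)$ and $C\ge1$. A function $g(a,b)$, which may depend on $n$, is \emph{admissible} if
\begin{equation}\label{eq:score}
\E\, g(a,B)=\E\, g(A,b)=0\ \text{ for all }a,b,\qquad \E_\calQ\, g^2\le1,\qquad \E_\calP\, g\ge\mu,
\end{equation}
and at least one of the following holds:
\begin{enumerate}
\item[(a)] $\|g\|_{L^r(\calP)}\le Cr$ and $\|g\|_{L^r(\calQ)}\le Cr$ for all $r\ge1$;
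\item[(b)] $|g|\le n^{1-\delta}$, $\E_\calP|g|\le C$, and $\E|g(a,B)|\le C$ and $\E|g(A,b)|\le C$ for all $a,b$.
\end{enumerate}
\end{definition}

\begin{theorem}[Efficient strong detection]\label{thm:alg}
Given the values $g(\s A_{ij},\s B_{i'j'})$ of an admissible score, strong detection is achievable in polynomial time, with an exponent that depends only on $\mu$ and $\delta$. An admissible score exists in each of the following cases.
\begin{enumerate}
\item[(i)] The weights are arbitrary and, for some fixed $\delta>0$,
\begin{equation}\label{eq:trunc}
\E_\calQ\left[(\calL-1)^2\,\Ind\{\calL\le n^{1-\delta}\}\right]=\Omega(1).
\end{equation}
The score is the truncated likelihood ratio, centered in each argument and rescaled.
\item[(ii)] The weights have $m$ layers and $\chi^2=\Omega(1)$. The score can be evaluated in time $O(m)$.
\end{enumerate}
\end{theorem}

\begin{example}[Bernoulli case]
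Consider Erd\H{o}s-R\'enyi graphs with edge density in $[n^{-1+\delta},1/2]$ and correlation $\rho$. Then $\calL\le n^{1-\delta}$ and $\chi^2=\rho^2$. So \eqref{eq:trunc} holds at any constant correlation, in agreement with \cite{DL2}.
\end{example}

\begin{example}[Vanishing correlation]
Let $A$ be uniform on $N=\lceil n^{\alpha}\rceil$ real values, with $0<\alpha<2$. Let $B=A$ with probability $N^{-1/2}$, and otherwise let $B$ be an independent copy of $A$. The Pearson correlation is $N^{-1/2}$, and no transformation of the individual weights increases it. Nevertheless $\chi^2=1-1/N$ and $\calL\le1+\sqrt N$, so strong detection is possible in polynomial time. For general weights, constant correlation is therefore not the computational barrier.
\end{example}

\paragraph{The threshold.} Theorems~\ref{thm:hard} and~\ref{thm:alg} combine as follows.

\begin{corollary}\label{cor:threshold}
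Assume Conjecture~\ref{conj}, and let the weights have $m$ layers.
\begin{enumerate}
\item[(i)] Let $m=\Omega(n^2)$. If $\chi^2=\Omega(1)$, then strong detection is possible in polynomial time. If $\chi^2=o(1)$, then weak detection is impossible in polynomial time.
\item[(ii)] Let $m=\omega(\log^2n)$. Throughout the nonempty range $\log n/n\ll\chi^2\ll\min\{1,\sqrt m/n\}$, exhaustive search achieves strong detection, and no polynomial-time test achieves weak detection.
\end{enumerate}
\end{corollary}

\begin{example}[Gaussian case]
For type (G), $\chi^2=(1-\rho^2)^{-m}-1$. Exhaustive search succeeds if $\rho^2\gg\log n/(nm)$, and an efficient test succeeds if $\rho^2=\Omega(1/m)$. The problem is hard if $\rho^2\ll1/\max\{m,n\sqrt m\}$. The same three statements hold for $m$ pairs of $\rho$-correlated Erd\H{o}s-R\'enyi graphs of constant edge density.
\end{example}

Where the reduction does not apply, low-degree polynomials point to the same threshold. Let $\s L_{n,\le\s D}$ be the projection of the likelihood ratio of \eqref{eq:test} onto the polynomials of degree at most $\s D$ in $L^2(\pr_{\calH_0})$. The following is a short extension of the calculations in \cite{DDL,OPH}, and needs no structural assumption on the weights.

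\begin{proposition}\label{prop:ld}
For arbitrary weights, if $\s D\chi^2=o(1)$, then $\|\s L_{n,\le\s D}\|_{\calH_0}=1+o(1)$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:hard}}

We first treat type (G). We map a biclique instance to a noisy copy of $\Pi\otimes\Pi$, where $\Pi$ is a hidden permutation matrix, and then apply this noisy operator to a freshly drawn graph.

\subsubsection{Parameters}

Let $\Delta\triangleq\max\{m,n\sqrt m\}$ and $\varepsilon\triangleq\rho^2\Delta$. Since $m\rho^2\le\chi^2$, condition \eqref{eq:hard} gives $\varepsilon\to0$. A test that achieves weak detection does so along every subsequence, so we may assume that $n$ is a power of $4$.

Let $p$ be the largest power of $4$ not exceeding $\min\{n,(n\sqrt m)^{1/2}\}$, and put
\[
q\triangleq\sqrt p,\qquad b\triangleq n/p,\qquad d\triangleq mb^2 .
\]
These are integers, and $\sqrt n/4\le p\le n$. If $m\ge n^2$, then $p=n$ and $d=m$. Otherwise $n\sqrt m/16<p^2\le n\sqrt m$. In both cases,
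\begin{equation}\label{eq:sizes}
p^2\le\Delta,\qquad d\le16\Delta .
\end{equation}
Set $w\triangleq\min\{q,\lfloor\varepsilon^{-1/7}\rfloor\}$, which tends to infinity. We reduce from $\s{BPC}(M,K;k,s)$ with
\begin{equation}\label{eq:params}
K=q^{19},\qquad M=w^2K^2,\qquad k=2q,\qquad s=wq .
\end{equation}
Both $M$ and $ks$ are polynomially related to $n$. Also $K/\sqrt M=1/w\to0$ and $k/\sqrt{ks}=\sqrt{2/w}\to0$. Hence Conjecture~\ref{conj} applies.

\subsubsection{Encoding the biclique as a permutation}

Index the column groups by $(c,i)\in\{1,2\}\times\Z_q$, and the columns within a group by $(a,j)\in\Z_q\times[w]$. Under the alternative, let $f_c(i)\in\Z_q$ be the first coordinate of the planted column of group $(c,i)$. This defines functions $f_1,f_2:\Z_q\to\Z_q$. Their tables are the vectors $F_c\in\{0,1\}^{\Z_q^2}$ given by $F_c(i,a)\triangleq\Ind\{f_c(i)=a\}$.

Define $\sigma:\Z_q^2\to\Z_q^2$ by $\sigma(u_1,u_2)=(u_1',u_2')$, where
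\[
u_1'=u_1+f_1(u_2),\qquad u_2'=u_2+f_2(u_1').
\]
Each of the two steps is invertible, so $\sigma$ is a permutation of a set of size $p$. Let $\Pi(u',u)\triangleq\Ind\{\sigma(u)=u'\}$ be its matrix. For $x,y\in\R^{\Z_q^2}$, define the $p\times p$ matrix
\begin{equation}\label{eq:star}
(x\star y)(u',u)\triangleq x(u_2,\,u_1'-u_1)\cdot y(u_1',\,u_2'-u_2).
\end{equation}

\begin{lemma}\label{lem:feistel}
The entries of $x\star y$ are those of $x\otimes y$, rearranged by a fixed bijection. Moreover, $\Pi=F_1\star F_2$.
\end{lemma}

\begin{proof}
The quadruple $(u_2,\,u_1'-u_1,\,u_1',\,u_2'-u_2)$ determines $(u,u')$, so the index map in \eqref{eq:star} is a bijection of $\Z_q^4$. The second claim restates the definition of $\sigma$.
\end{proof}

\subsubsection{A noisy copy of the edge permutation}

\begin{lemma}\label{lem:Y}
Let $\lambda\triangleq1/(81\sqrt2\,w^3)$. There is a polynomial-time randomized map from $G$ to a $p^2\times p^2$ matrix $Y$ with the following properties, where $Z$ is a standard Gaussian matrix. Under the null, $Y$ is within total variation distance $O(1/q)$ of $Z$. Under the alternative, given the planted rows and columns, $Y$ is within total variation distance $O(1/q)$ of $\lambda\,\Pi\otimes\Pi+Z$.
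\end{lemma}

\begin{proof}
Under the alternative, we condition on the planted rows and columns throughout.

\emph{Cloning.} Independently replace each entry $z$ of $G$ by a pair $(z_1,z_2)\in\{\pm1\}^2$, drawn with probability
\[
\frac14\left[1+z\left(\frac{z_1}3+\frac{z_2}3+\frac{z_1z_2}9\right)\right].
\]
These four numbers are nonnegative and sum to one. If $z$ is uniform, so is the pair. If $z=1$, the probability equals $\frac14(1+z_1/3)(1+z_2/3)$. We obtain matrices $G^1,G^2$ whose entries are all independent, with mean $1/3$ on the biclique and mean zero elsewhere.

\emph{Row statistics.} For a row $t\in[M]$ and $r,c\in\{1,2\}$, define $x^r_{t,c}\in\R^{\Z_q^2}$ by
\[
x^r_{t,c}(i,a)\triangleq\frac1{\sqrt w}\sum_{j=1}^wG^r_{t,(c,i,a,j)},
\]
and form the $p^2\times p^2$ matrix
\[
\xi_t\triangleq(x^1_{t,1}\star x^1_{t,2})\otimes(x^2_{t,1}\star x^2_{t,2}).
\]
The $\xi_t$ are independent. By Lemma~\ref{lem:feistel}, each is a rearranged tensor product of four independent vectors of norm at most $q\sqrt w$. In particular $\|\xi_t\|_{\s F}\le q^4w^2\le q^6$.

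If row $t$ is not planted, the four vectors have mean zero and identity covariance, and hence so does $\xi_t$. If it is planted, then $\E x^r_{t,c}=F_c/(3\sqrt w)$, and Lemma~\ref{lem:feistel} gives
\[
\E\xi_t=\frac{\Pi\otimes\Pi}{81w^2}.
\]
The output is
\[
Y\triangleq\frac1{\sqrt2}\left(\frac1{\sqrt M}\sum_{t=1}^M\xi_t+Z_0\right),
\]
where $Z_0$ is an independent standard Gaussian matrix.

\emph{Gaussian approximation.} Suppose each $\xi_t$ were replaced by $\E\xi_t+\zeta_t$, with independent standard Gaussian matrices $\zeta_t$. Then $Y$ would have exactly the claimed law under each hypothesis, since $K/(81w^2\sqrt{2M})=\lambda$. We bound the cost of the replacement by Lindeberg's method.

For a measurable set $S$, let $\Phi(x)\triangleq\pr[x+Z_0\in S]$. Differentiating the Gaussian density shows that the $j$th derivative of $\Phi$ in a unit direction is at most $\E|\mathrm{He}_j(\calN(0,1))|\le\sqrt{j!}$ in absolute value, where $\mathrm{He}_j$ is the $j$th Hermite polynomial. The matrix $\zeta_t$ has $q^8$ entries, so $\E\|\zeta_t\|_{\s F}^2=q^8$ and $\E\|\zeta_t\|_{\s F}^3=O(q^{12})$.

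Replace the summands one at a time. For a row that is not planted, the first two moments agree, and by Taylor's theorem the expectation of $\Phi$ changes by $O(q^{18}M^{-3/2})$. For a planted row the means agree, and the change is $O(q^{12}M^{-1})$. Uniformly in $S$, the total change is
\[
O\left(\frac{q^{18}}{\sqrt M}+\frac{Kq^{12}}M\right)=O(1/q).\qedhere
\]
\end{proof}

\subsubsection{Generating the two graphs}

Identify the vertex set with $[b]\times\Z_q^2$. Draw a standard Gaussian matrix $\bA$ of size $p^2\times d$, with rows indexed by $(u,v)\in\Z_q^2\times\Z_q^2$ and columns by $(\ell,a,a')\in[m]\times[b]^2$. It has one entry for each layer $\ell$ and each ordered pair of vertices $((a,u),(a',v))$.

Let $\tau\triangleq\rho/\lambda$. The standard bound on the norm of a Gaussian matrix \cite[Sec.~7.3]{Ver} and \eqref{eq:sizes} show that, with probability $1-o(1)$,
\[
\|\bA\|_{\s{op}}\le2(p+\sqrt d)\le16\sqrt\Delta .
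\]
On this event $\tau^2\|\bA\|^2_{\s{op}}=O(w^6\varepsilon)=o(1)$. For large $n$ we may therefore define
\begin{equation}\label{eq:B}
\bB\triangleq\tau Y\bA+Z_1\left((1-\rho^2)I_d-\tau^2\bA^\top\bA\right)^{1/2},
\end{equation}
where $Z_1$ is an independent standard Gaussian $p^2\times d$ matrix. Off this event, set $\bB=0$.

Given $\bA$, the rows of $\tau Z\bA$ are independent centered Gaussian vectors with covariance $\tau^2\bA^\top\bA$. The second term of \eqref{eq:B} completes this covariance to $(1-\rho^2)I_d$. By Lemma~\ref{lem:Y}, the pair $(\bA,\bB)$ is thus within total variation distance $o(1)$ of
\begin{align}
&\big(\bA,\ \sqrt{1-\rho^2}\,Z_2\big)&&\text{under the null},\label{eq:null}\\
&\big(\bA,\ \rho\,(\Pi\otimes\Pi)\bA+\sqrt{1-\rho^2}\,Z_2\big)&&\text{under the alternative},\label{eq:alt}
\end{align}
where $Z_2$ is standard Gaussian and independent of $\bA$.

The matrix $Z_2$ has $n^2m$ entries. The KL divergence between the laws of $\sqrt{1-\rho^2}\,Z_2$ and $Z_2$ is
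\[
\frac{n^2m}2\left(-\rho^2-\log(1-\rho^2)\right)=O(n^2m\rho^4)=O(\varepsilon^2).
\]
By Pinsker's inequality, we may drop the factor $\sqrt{1-\rho^2}$ in \eqref{eq:null} at a further cost of $o(1)$.

For distinct vertices $x=(a,u)$ and $y=(a',v)$, define the $\ell$th layer of the weight $\s A_{xy}$ as
\[
\frac1{\sqrt2}\left(\bA_{(u,v),(\ell,a,a')}+\bA_{(v,u),(\ell,a',a)}\right).
\]
Define $\s B$ from $\bB$ in the same way. Different edges and layers use disjoint entries. Under the null we obtain two independent Gaussian graphs. Under \eqref{eq:alt}, the pairs of weights matched by the permutation $(a,u)\mapsto(a,\sigma(u))$ are i.i.d.\ with law $\calP$. Finally, relabel the vertices of $\s B$ by an independent uniform permutation. This preserves the null law and makes the hidden permutation uniform on $\mathbb S_n$, whatever $\sigma$ is.

We have mapped the two hypotheses of $\s{BPC}$, in polynomial time, to within total variation distance $o(1)$ of $\calH_0$ and $\calH_1$. A polynomial-time test achieving weak detection in \eqref{eq:test} would contradict Conjecture~\ref{conj}. This proves the theorem for type (G).

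\subsubsection{Finite alphabets}

Let $r\triangleq|\Sigma|-1$ and $\Gamma\triangleq r/\sqrt{\min_a\nu(a)}$. The singular value decomposition in $L^2(\nu)$ gives
\[
\calL_0(a,b)=1+\sum_{j=1}^r\rho_j\,u_j(a)v_j(b),\qquad0\le\rho_j\le\chi_0,
\]
where $u_j$ and $v_j$ have mean zero and norm one. In particular $|u_j|,|v_j|\le\Gamma/r$.

Start from Gaussian weights with $rm$ layers and correlation $\rho\triangleq\sin(\pi\Gamma^2\chi_0/2)$, where here $\pi=3.14\ldots$ Since $\rho=O(\chi_0)$ and $m\chi_0^2\le\chi^2$, this Gaussian model satisfies \eqref{eq:hard}, and is hard. Take signs of all coordinates. Matched signs have correlation $\frac2\pi\arcsin\rho=\Gamma^2\chi_0$.

Split the signs of each weight into $m$ blocks of length $r$. Independently replace each block $x\in\{\pm1\}^r$ of the first graph, and each block $y$ of the second, by a symbol of $\Sigma$ whose density with respect to $\nu$ is, respectively,
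\[
1+\frac1\Gamma\sum_jx_ju_j(\cdot)\qquad\text{and}\qquad1+\frac1\Gamma\sum_j\frac{\rho_j}{\chi_0}\,y_jv_j(\cdot).
\]
Both are probability densities. Averaging their product over $(x,y)$ gives $1$ for independent blocks and $\calL_0$ for matched blocks. So the Gaussian problem maps exactly to the problem of type (F), and the proof is complete.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

\subsubsection{A family of rigid patterns}

Set
\[
\ell\triangleq1+\lceil1/\delta\rceil,\qquad J\triangleq\lceil2\mu^{-2(\ell+1)}\rceil,\qquad t\triangleq\lfloor\log\log n\rfloor,
\]
and take $n$ large enough that $t>4J$. Consider words $c\in[J]^t$ with $c_i\equiv i\pmod J$ for $i\le4J$. The graph $H_c$ consists of a path $x_0x_1\cdots x_t$, of $J$ further vertices $y_1,\ldots,y_J$ called \emph{hubs}, and, for each $i\in[t]$, of a \emph{leg}: a path with $\ell$ edges from $x_i$ to $y_{c_i}$ through new vertices.

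Let $\calF$ be this family. We label the interior vertices of the legs by $i$ and their position, so that all its graphs have the same vertex set $V$. They are connected, and have $v\triangleq J+1+t\ell$ vertices and $\s e\triangleq t(\ell+1)$ edges. Moreover,
\begin{equation}\label{eq:snr}
|\calF|=J^{t-4J}=n^{o(1)},\qquad|\calF|\,\mu^{2\s e}\ge2^tJ^{-4J}\to\infty .
\end{equation}

\begin{lemma}\label{lem:pattern}
\begin{enumerate}
\item[(i)] If there is an isomorphism from $H_c$ to $H_{c'}$, then $c=c'$ and it is the identity.
\item[(ii)] For $H\in\calF$ and $\omega:V\to[0,\infty)$, we have $\sum_{xy\in E(H)}\min\{\omega_x,\omega_y\}\le(1+\delta)\sum_{x\in V}\omega_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The only vertex of degree one is $x_0$. The vertices of degree three are $x_1,\ldots,x_{t-1}$, and those of degree at least four are the hubs. So an isomorphism fixes $x_0,x_1,\ldots,x_{t-1}$ in turn. For $1\le i\le t-2$, exactly one path leads from $x_i$ to a hub through vertices of degree two. From $x_{t-1}$ there are two, of lengths $\ell$ and $\ell+1$. Hence every vertex other than a hub is fixed, and $y_{c_i}$ is sent to $y_{c'_i}$. The first $4J$ letters of $c$ and $c'$ agree and contain all of $[J]$, so the hubs are fixed and $c=c'$.

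(ii) It suffices to split each edge fractionally between its endpoints so that no vertex receives more than $1+\delta$. Give $x_{i-1}x_i$ entirely to $x_i$. On a leg $z_0z_1\cdots z_\ell$, give the fraction $(\ell-i)/(\ell-1)$ of $z_{i-1}z_i$ to $z_i$, and the rest to $z_{i-1}$. The ends of the leg receive nothing from it, and each interior vertex receives $\ell/(\ell-1)\le1+\delta$.
\end{proof}

\subsubsection{The test and its running time}

We enforce injectivity by balanced color coding \cite{AYZ,AG}. Draw independent uniform maps $\kappa_1,\ldots,\kappa_n:[n]\to V$. For $\varphi:V\to[n]$, let
\[
W(\varphi)\triangleq\frac{v^v}n\,\#\{j:\kappa_j\circ\varphi=\mathrm{id}_V\}.
\]
This is zero unless $\varphi$ is injective. For injective $\varphi$ the count is binomial with mean $n/v^v=n^{1-o(1)}$. By Chernoff's bound and a union bound over at most $n^v$ maps, with probability $1-o(1)$ we have $W(\varphi)\in[\frac12,\frac32]$ for every injective $\varphi$. Fix colorings with this property. Define
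\[
U(H,\varphi,\psi)\triangleq\prod_{xy\in E(H)}g\big(\s A_{\varphi(x)\varphi(y)},\s B_{\psi(x)\psi(y)}\big),\qquad
T\triangleq\sum_{H\in\calF}\sum_{\varphi,\psi}W(\varphi)W(\psi)\,U(H,\varphi,\psi),
\]
where $\varphi$ and $\psi$ range over injections. The test declares $\calH_1$ if $T\ge|\calF|n^v\mu^{\s e}/8$.

To compute $T$, enumerate $H$, the pair of colorings, and the at most $n^{2J}$ images of the hubs under $(\varphi,\psi)$. Deleting the hubs from $H$ leaves a tree. The remaining sum factorizes over this tree, with at most $n^2$ states $(\varphi(x),\psi(x))$ per vertex, so dynamic programming evaluates it in $O(vn^4)$ operations. The total time is $n^{2J+6+o(1)}$.

\subsubsection{Moments of the statistic}

Write $\varphi(H)$ for the image of the edge set of $H$, and call it a \emph{copy}. Abbreviate $U=U(H,\varphi,\psi)$ and $U'=U(H',\varphi',\psi')$.

\paragraph{Under the null.} By \eqref{eq:score}, a product of scores has mean zero if some weight occurs in it exactly once. So $\E U=0$, and $\E[UU']=0$ unless $\varphi(H)=\varphi'(H')$ and $\psi(H)=\psi'(H')$. By Lemma~\ref{lem:pattern}(i), this forces $(H,\varphi,\psi)=(H',\varphi',\psi')$, and then $\E U^2\le1$. Since $(3/2)^4<6$,
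\begin{equation}\label{eq:nullmom}
\E_{\calH_0}T=0,\qquad\Var_{\calH_0}(T)\le6|\calF|n^{2v}.
\end{equation}

\paragraph{Under the alternative.} Condition on $\pi$ and relabel $\s B$ so that $\pi$ is the identity. This permutes the coefficients $W(\psi)$, which stay in $[\frac12,\frac32]$. The pairs $X_f\triangleq(\s A_f,\s B_f)$, indexed by the edges $f$ of the complete graph, are now i.i.d. A product of scores has mean zero if some $f$ is covered by exactly one of the copies involved. Thus $\E U=0$ unless $\varphi=\psi$, in which case $\E U=(\E_\calP\, g)^{\s e}$. It follows that
\begin{equation}\label{eq:mean}
\E[T\mid\pi]\ge\left(\tfrac14-o(1)\right)|\calF|n^v\mu^{\s e}.
\end{equation}

All the means $\E U$ are nonnegative, so $\s{Cov}(U,U')\le\E[UU']$. Let $k_f$ and $k_x$ be the numbers of copies, among $\varphi(H),\psi(H),\varphi'(H'),\psi'(H')$, that contain the edge $f$ and the vertex $x$. We need only consider terms in which every covered edge has $k_f\ge2$. Then every covered vertex has $k_x\ge2$. Write the numbers of covered vertices and edges as $2v-j$ and $2\s e-j'$, so that
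\[
\sum_x(k_x-2)=2j,\qquad\sum_f(k_f-2)=2j',
\]
where the sums are over covered vertices and edges.

\begin{lemma}\label{lem:moment}
For every such term, $j'\le(1+\delta)j$ and $\E|UU'|\le(2C\s e)^{2\s e}\,n^{(1-\delta)j'}$.
\end{lemma}

\begin{proof}
Put $\omega_x\triangleq1-2/k_x\ge0$. For $f=xy$ we have $k_f\le\min\{k_x,k_y\}$, so $1-2/k_f\le\min\{\omega_x,\omega_y\}$. Summing Lemma~\ref{lem:pattern}(ii) over the four copies gives
\[
2j'=\sum_fk_f(1-2/k_f)\le(1+\delta)\sum_xk_x\omega_x=2(1+\delta)j .
\]

The argument of each of the $2\s e$ factors of $UU'$ has law $\calP$ or $\calQ$. Under condition (a) of Definition~\ref{def:score}, the moment bound is therefore H\"older's inequality.

Under condition (b), form a multigraph whose nodes are the covered edges, with one link between $f$ and $f'$ for each factor $g(\s A_f,\s B_{f'})$. Node $f$ has degree $k_f\ge2$. So each component has a connected spanning subgraph with exactly one cycle, which may be a loop or a double link. These subgraphs have as many links as nodes. Exactly $j'$ links lie outside them, and we bound each of those factors by $n^{1-\delta}$.

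Next remove leaves one at a time. Integrating the variable $X_f$ of a leaf contributes at most $C$. Only disjoint cycles remain. A loop contributes $\E_\calP|g|\le C$. A cycle with at least two links contributes the trace of a product of integral operators, each of Hilbert-Schmidt norm $(\E_\calQ\, g^2)^{1/2}\le1$, and this trace is at most one. Altogether $\E|UU'|\le C^{2\s e}n^{(1-\delta)j'}$.
\end{proof}

\paragraph{Case I: $j\ge1$.} There are at most $|\calF|^2(2v)^{4v}n^{2v-j}$ terms with a given $j$. By Lemma~\ref{lem:moment}, each is at most $(2C\s e)^{2\s e}n^{(1-\delta^2)j}$. Since $v$ and $\s e$ are $O(\log\log n)$, these terms contribute at most $n^{2v-\delta^2+o(1)}$ to the variance.

\paragraph{Case II: $j=0$.} Every covered vertex lies in exactly two copies. Suppose a vertex $x$ of $\varphi(H)$ lies also in the copy $S$. Each edge of $\varphi(H)$ at $x$ belongs to a second copy, which contains $x$ and so must be $S$. The neighbors of $x$ therefore lie in $S$ too. By connectivity $\varphi(H)\subseteq S$, and equality holds because the two have the same number of edges. The other two copies coincide for the same reason, and are vertex-disjoint from $S$.

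By Lemma~\ref{lem:pattern}(i) there are two possibilities. In the first, $\varphi=\psi$ and $\varphi'=\psi'$. Then $U$ and $U'$ are independent, and their covariance is zero. In the second, $H=H'$, the pair $(\varphi',\psi')$ equals $(\varphi,\psi)$ or $(\psi,\varphi)$, and $\varphi$ and $\psi$ have disjoint images. Then $\E U^2\le1$ and $\E U'^2\le1$, so $\E[UU']\le1$. There are at most $2|\calF|n^{2v}$ such terms.

\medskip
The two cases give $\Var(T\mid\pi)\le13|\calF|n^{2v}$ for large $n$. With \eqref{eq:nullmom} and \eqref{eq:mean}, Chebyshev's inequality bounds both error probabilities by $O(1/(|\calF|\mu^{2\s e}))$. This tends to zero by \eqref{eq:snr}.

\subsubsection{Construction of the scores}

\paragraph{Arbitrary weights.} We may assume $\delta<1$. Choose a version of $\calL$ with $\E\calL(a,B)=\E\calL(A,b)=1$ for all $a,b$. Let $h\triangleq(\calL-1)\Ind\{\calL\le n^{1-\delta}\}$, so that $\beta\triangleq\E_\calQ h^2$ is the left side of \eqref{eq:trunc}. Set
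\[
g_0(a,b)\triangleq h(a,b)-\E h(a,B)-\E h(A,b)+\E_\calQ h,\qquad g\triangleq\frac{g_0}{\max\{1,\beta\}} .
\]
The function $g_0$ is centered in each argument and is an orthogonal projection of $h$, so $\E_\calQ\, g_0^2\le\beta$. Since $\calP$ and $\calQ$ have the same marginals,
\[
\E_\calP\, g_0=\E_\calP h-\E_\calQ h=\E_\calQ[(\calL-1)h]=\beta .
\]
From $-1\le h\le\calL$ we get $|g_0|\le|h|+3$, as well as $\E|h(a,B)|\le2$ and $\E|h(A,b)|\le2$. Also $\E_\calP|h|=\E_\calQ|h|+\E_\calQ[(\calL-1)|h|]\le2+\beta$. Hence $g$ satisfies \eqref{eq:score} with $\E_\calP\, g=\min\{1,\beta\}$. For large $n$ it satisfies (b), with $C=6$ and with $\delta/2$ in place of $\delta$.

\paragraph{Layered weights.} For type (G), let $h(a,b)\triangleq ab$ and $\theta\triangleq\rho$. For type (F), let $h\triangleq(\calL_0-1)/\chi_0$ and $\theta\triangleq\chi_0$, and note that $|h|\le1/\min_a\nu(a)$. In both cases $h$ is centered in each argument, has second moment one under the product law, and has mean $\theta$ under $\calP_0$. Its sub-exponential norm is bounded under both laws. Set
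\begin{equation}\label{eq:layerscore}
g(a,b)\triangleq\frac1{\max\{\sqrt m,\,m\theta\}}\sum_{i=1}^mh(a_i,b_i).
\end{equation}
Then $\E_\calQ\, g^2\le1$ and $\mu_n\triangleq\E_\calP\, g=\min\{\sqrt m\,\theta,1\}$. Bernstein's inequality \cite[Sec.~2.8]{Ver} gives (a). Finally,
\begin{equation}\label{eq:mun}
\mu_n^2\ge\tfrac14\min\{1,\chi^2\},
\end{equation}
because $\theta^2\ge\chi_0^2/(1+\chi_0^2)$, and $\chi^2\le2m\chi_0^2$ whenever $m\chi_0^2\le1/2$. So $g$ is admissible when $\chi^2=\Omega(1)$.\qed

\subsection{Proofs of Corollaries~\ref{cor:match} and~\ref{cor:threshold}}

Let $g$ be the score \eqref{eq:layerscore}. For $\sigma\in\mathbb S_n$, put $S(\sigma)\triangleq\sum_{i<j}g(\s A_{ij},\s B_{\sigma(i)\sigma(j)})$.

\begin{proof}[Proof of Corollary~\ref{cor:match}]
The model with $2m$ layers of law $\calP_0$ also satisfies \eqref{eq:hard}. Given an instance of it, run the supposed algorithm on the first $m$ layers to get $\hat\pi$, and evaluate $S(\hat\pi)$ on the other $m$ layers.

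Condition on $\hat\pi$, and under $\calH_1$ also on $\pi$. Each summand of $S(\hat\pi)$ has bounded variance and is independent of all but at most two others. So the variance of the sum is $O(n^2)$ under both hypotheses. The mean is zero under $\calH_0$. Under $\calH_1$ each summand has mean $0$ or $\mu_n$, so the mean is at least $\binom{\lceil\gamma n\rceil}2\mu_n$ when the algorithm succeeds. By \eqref{eq:mun}, $n\mu_n\to\infty$. Thresholding $S(\hat\pi)$ at $\gamma^2n^2\mu_n/4$ therefore achieves weak detection, which contradicts Theorem~\ref{thm:hard}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Only the claim about exhaustive search remains. Declare $\calH_1$ if $\max_\sigma S(\sigma)\ge\binom n2\mu_n/2$. By Bernstein's inequality and a union bound, the risk is at most $2(n!+1)\exp(-cn^2\mu_n^2)$ for a constant $c>0$. By \eqref{eq:mun}, this tends to zero when $\chi^2\gg\log n/n$.
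\end{proof}

\subsection{Proof of Proposition~\ref{prop:ld}}

Expanding the product over the edges gives $\s L_n=\sum_S\Psi_S$, where $S$ ranges over sets of edges and
\[
\Psi_S\triangleq\E_\pi\prod_{f\in S}\big(\calL(\s A_f,\s B_{\pi(f)})-1\big).
\]
Each product depends on $2|S|$ weights, is centered in every one of them, and has squared norm $\chi^{2|S|}$. So the $\Psi_S$ are mutually orthogonal, and those with $2|S|>\s D$ are orthogonal to all polynomials of degree at most $\s D$.

The products for $\pi$ and $\pi'$ are orthogonal unless $\pi(S)=\pi'(S)$. Thus $\|\Psi_S\|^2_{\calH_0}\le\chi^{2|S|}\,\pr[\pi(S)=\pi'(S)]$, for independent uniform $\pi$ and $\pi'$. This probability is the reciprocal of the size of the orbit of $S$. Its sum over $|S|=j$ is the number of orbits, which is at most $\binom{2j^2}j\le(2\mathrm ej)^j$. Hence
\[
1\le\|\s L_{n,\le\s D}\|^2_{\calH_0}\le1+\sum_{1\le j\le\s D/2}(\mathrm e\,\s D\chi^2)^j=1+o(1).
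\]
This proves the proposition.\qed

\section{Conclusion and Outlook}

Under the partite bipartite planted clique conjecture, testing dependency of weighted graphs has an inherent statistical-computational gap. For layered weights with $\Omega(n^2)$ layers, the computational threshold is $\chi^2\asymp1$. An efficient test succeeds at that level for all weight distributions, once the likelihood ratio is truncated at $n^{1-\delta}$. We close with three questions.
\begin{enumerate}
\item Can hardness be proved for a single Gaussian or Bernoulli layer? Our reduction gives no gap for $m=O(\log^2n)$, and for $m\ll n^2$ it leaves open the range $\sqrt m/n\lesssim\chi^2\ll1$. Proposition~\ref{prop:ld} suggests that this range is hard.
\item Does the ordinary planted clique conjecture suffice? We use the column groups to make the tables $F_1,F_2$ those of functions, and the excess of rows over columns to make the noise Gaussian.
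\item What replaces \eqref{eq:trunc} when the divergence comes from likelihood ratios of order $n^{1-o(1)}$? For sparse Erd\H{o}s-R\'enyi graphs the threshold is expected to be Otter's constant \cite{MWXY,DDL}, and no reduction is known to reach it.
\end{enumerate}

\end{document}
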